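\documentclass[aps,twocolumn]{revtex4-1}
\usepackage{bm,amsmath,amssymb,amsthm}

\newcommand{\capa}{\mathcal{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\T}{\mathsf{T}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Weak-signal capacity for non-Gaussian ARMA noise,\\
and the limits of the Fisher information formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discrete-time channels with stationary additive noise and small input amplitude $\varepsilon$, taking the limit of long blocks first. Consider ARMA noise whose moving-average polynomial has no zeros inside the unit circle, and whose innovations have finite Fisher information $J_0$ and a finite moment of some positive order. We prove that the capacity is asymptotic to $\kappa(J_0\varepsilon^2)^{1/(2d+1)}$, where $d$ is the highest multiplicity of a zero on the unit circle and $\kappa$ does not depend on the innovation law. To this order the channel is equivalent to a Gaussian one, uniformly over all inputs. For $d\ge1$, where the Fisher information formula diverges, $\kappa$ is the capacity of a continuous-time integrator channel. Beyond ARMA noise the formula can give the wrong order of magnitude. For linear noise with spectrum bounded above and below and finite $J_0$, the capacity is $O(\varepsilon^2\ln(1/\varepsilon))$, and white noises with bounded Fisher matrices show that no smaller order is valid. The formula does give the information rate of each fixed finite-window input, for every stationary noise with bounded Fisher information per symbol.
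\end{abstract}

\maketitle

\section{Introduction}

A weak signal probes a noisy system only near its operating point. One therefore expects the transmitted information to depend on a local characteristic of the system. For memoryless channels this is classical: under regularity conditions the capacity at amplitude $\varepsilon$ is asymptotic to $J_0\varepsilon^2/2$, where $J_0$ is the Fisher information (FI) \cite{ik,pm}.

Kostal and Lansky \cite{kl} and Kostal \cite{kostal} extended the idea to channels with memory, with sensory neurons in mind. For a block of fixed length $n$ they obtained
\begin{equation}
I(\bm\Theta;\mathbf R)\approx\tfrac12\tr(\mathbf J_n\mathbf C_{\bm\Theta}),
\label{eq:trace}
\end{equation}
with $\mathbf J_n$ the FI matrix and $\mathbf C_{\bm\Theta}$ the input covariance. The capacity was then approximated by maximizing the right-hand side and letting $n\to\infty$. For moving-average noise the result diverges as the serial correlation approaches $\pm1/2$, which was interpreted in \cite{kostal} as an approach to noiseless transmission.

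Capacity, however, requires $n\to\infty$ at fixed $\varepsilon$. The total signal energy is then large, and the Taylor expansion behind Eq.~(\ref{eq:trace}) no longer applies. This leaves two questions. Does FI still determine the capacity? What is the true behavior where the formula diverges?

We answer both for the autoregressive moving-average (ARMA) noises specified in Sec.~\ref{sec:arma}, including those at the boundary of invertibility. The innovation law enters only through its FI, and the divergence marks a change of exponent. We also show that the first answer is negative for general linear noise. There the capacity can exceed the prediction by an unbounded factor, and we find the sharp bound on this factor when the spectrum is bounded above and below.

The closest earlier capacity results concern finite-state channels. The low-rate limit of binary channels with finite intersymbol interference and Gaussian noise was found in \cite{sps}, and high-noise expansions were developed in \cite{pfister}. Weak-signal rates of a fixed input in certain stationary non-Gaussian noises were studied in \cite{ppm}. A recent general bound on mutual information by FI \cite{gorecki} treats a scalar parameter. Our exponent is familiar from nonparametric regression \cite{yb}. Our equivalence theorem is an analogue for information rates of the asymptotic equivalence of regression experiments \cite{gn}, which does not apply here because $n\to\infty$ at fixed $\varepsilon$. Two further ideas are borrowed. We replace outputs one at a time by Lindeberg's method \cite{km}. The counterexample combines flash signaling \cite{verdu} with the pulse compression of chirp radar \cite{klauder}.

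\section{Measures of information}

The channel is
\begin{equation}
R_t=\Theta_t+Z_t,\qquad |\Theta_t|\le\varepsilon,\qquad t=1,\dots,n,
\label{eq:channel}
\end{equation}
where the stationary noise $Z$ is independent of the input. Information is measured in nats, and the capacity is
\begin{equation}
\capa(\varepsilon)=\lim_{n\to\infty}\frac1n\sup_{\bm\Theta}I(\bm\Theta;\mathbf R).
\end{equation}
We use two standard facts \cite{cover}. For independent $W_1,\dots,W_k$,
\begin{equation}
I(W_1,\dots,W_k;Y)\ge\sum_i I(W_i;Y).
\label{eq:super}
\end{equation}
Hence the block capacities are superadditive and the limit exists. If $Y$ and $V$ are conditionally independent given $\Theta$, then
\begin{equation}
I(\Theta;Y|V)\le I(\Theta;Y)\le I(\Theta;Y|V)+I(\Theta;V).
\label{eq:side}
\end{equation}
In particular, information is subadditive over conditionally independent outputs.

A density $f$ on $\mathbb R^n$ has finite FI if $\psi=\sqrt f$ has a square-integrable weak gradient. Its FI matrix is then $4\int\nabla\psi\,\nabla\psi^\T$. We write $\mathbf J_n$ for the FI matrix of $(Z_1,\dots,Z_n)$. No further smoothness is assumed, and $f$ may vanish.

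For a random variable $F\ge0$ let $\Ent(F)=\E F\ln F-\E F\ln\E F$. If $Y$ has conditional density $g_W^2$ given $W$, then
\begin{equation}
I(W;Y)=\int\Ent\big(g_W(y)^2\big)\,dy .
\label{eq:ent}
\end{equation}
Below, $K$ denotes constants that do not depend on $n$ or $\varepsilon$ and may change from line to line.

\section{Information transfer by weak signals}

\subsection{Fixed input process}

We call $X$ a \emph{finite-window} process if $X_t=F(W_{t-m},\dots,W_t)$, where the $W_t$ are i.i.d.\ on a finite alphabet. For such inputs the two limits can be exchanged, without any mixing assumption on the noise.

\begin{thm}\label{th:rate}
Let $Z$ be stationary, with finite FI on every block and $\sup_n n^{-1}\tr\mathbf J_n<\infty$. Let $\Theta=\varepsilon X$, where $X$ is a fixed finite-window process with covariance matrices $\mathbf C_n$. Then $Q=\lim_n n^{-1}\tr(\mathbf J_n\mathbf C_n)$ exists. The lower and upper limits of $n^{-1}I(\bm\Theta;\mathbf R)$ as $n\to\infty$ both equal $Q\varepsilon^2/2+o(\varepsilon^2)$.
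\end{thm}

The proof is in Appendix~\ref{app:rate}. The theorem does not determine the capacity, because the best input may depend on $\varepsilon$.

\subsection{Capacity for ARMA noise}\label{sec:arma}

Let $Z$ be the stationary solution of
\begin{equation}
\sum_k A_kZ_{t-k}=\sum_k B_k\xi_{t-k}.
\label{eq:arma}
\end{equation}
We make the following assumptions.
\begin{itemize}
\item The real polynomials $A(z)=\sum A_kz^k$ and $B(z)=\sum B_kz^k$ satisfy $A_0=B_0=1$, $A(z)\ne0$ for $|z|\le1$, and $B(z)\ne0$ for $|z|<1$.
\item The innovations $\xi_t$ are i.i.d., have finite FI $J_0$, and have a finite absolute moment of some positive order.
\end{itemize}
Laplace and Cauchy innovations are allowed, as is the density $\cos^2(\pi x/2)$ on $[-1,1]$.

Let $d$ be the highest multiplicity of a zero of $B$ on the unit circle, with $d=0$ if there is none. The whitening filter is $H(z)=A(z)/B(z)=\sum_{k\ge0}h_kz^k$. We write $\mathbf H_n$ for the lower triangular $n\times n$ matrix with entries $h_{t-s}$.

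For $d\ge1$ we define a limiting channel. Let $1/\zeta_1,\dots,1/\zeta_\nu$ be the zeros of multiplicity $d$ on the unit circle, and put
\begin{equation}
c_j=\lim_{z\to1/\zeta_j}(1-\zeta_jz)^dH(z),\qquad
v_s=(c_j\zeta_j^{-s})_{j=1}^{\nu}.
\end{equation}
The vectors $v_s$ lie in the space $\mathcal V$ of those $u\in\mathbb C^\nu$ with $u_j=\bar u_k$ whenever $\zeta_j=\bar\zeta_k$. This is a real Euclidean space of dimension $\nu$, with $|u|^2=\sum|u_j|^2$. Let $\mathcal K\subset\mathcal V$ be the compact convex set with support function
\begin{equation}
y\mapsto\lim_{M\to\infty}\frac1M\sum_{s=1}^M|\langle y,v_s\rangle| .
\label{eq:body}
\end{equation}
It consists of the carrier amplitudes that a signal bounded by one can sustain simultaneously at the frequencies where the noise is weakest. Let $\Gamma(T)$ be the supremum of the mutual information of the channel
\begin{equation}
dY(\tau)=(\mathsf I^du)(\tau)\,d\tau+dN(\tau),\qquad u(\tau)\in\mathcal K,
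\label{eq:limit}
\end{equation}
on $0\le\tau\le T$. Here $\mathsf I$ is integration from zero and $N$ is standard Brownian motion in $\mathcal V$.

The following is our main result.

\begin{thm}\label{th:arma}
Under the assumptions above, put $L=(J_0\varepsilon^2)^{-1/(2d+1)}$ and let $\varepsilon\to0$.

(a) Let $Z^{\rm G}$ solve Eq.~(\ref{eq:arma}) with $\mathcal N(0,1/J_0)$ innovations. Then
\begin{multline}
\limsup_{n\to\infty}\frac1n\sup_{\bm\Theta}
\big|I(\bm\Theta;\bm\Theta+\mathbf Z)-I(\bm\Theta;\bm\Theta+\mathbf Z^{\rm G})\big|\\
=o(1/L),
\end{multline}
where the supremum is over all inputs of amplitude at most $\varepsilon$.

(b) There is $\kappa\in(0,\infty)$, depending only on $A$ and $B$, such that
\begin{equation}
\capa(\varepsilon)=\big(\kappa+o(1)\big)\,(J_0\varepsilon^2)^{1/(2d+1)} .
\label{eq:main}
\end{equation}
For $d=0$,
\begin{equation}
\kappa=\lim_{n\to\infty}\frac1{2n}\max_{\mathbf x\in\{\pm1\}^n}\|\mathbf H_n\mathbf x\|^2 .
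\label{eq:ising}
\end{equation}
For $d\ge1$, $\kappa$ is the capacity per unit time of channel~(\ref{eq:limit}), and for all $T>0$
\begin{equation}
0\le\kappa-\frac{\Gamma(T)}T\le K\frac{\ln(2+T)}T .
\label{eq:kappa}
\end{equation}
\end{thm}

Part (a) shows that the asymptotically optimal inputs are the same for all innovation laws with a given $J_0$. The matrix $J_0\mathbf H_n^\T\mathbf H_n$ is the FI matrix of the channel started from rest. For $d=0$ the theorem therefore justifies maximizing Eq.~(\ref{eq:trace}) over admissible covariances. This includes the case, noted in \cite{kostal}, in which the signs of the FI matrix cannot all be matched.

The proof is in Appendices~\ref{app:scalar} and~\ref{app:arma}. The difficulty for $d\ge1$ is that the whitened signal $\mathbf H_n\bm\Theta$ is not weak: it can grow like $\varepsilon n^d$. We give the receiver an additional, very noisy Gaussian observation. It carries a negligible share of the information, but it locates each whitened sample to within $O(L^{-1/2})$. Conditionally on it, the innovations can be replaced by Gaussian ones one at a time.

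\subsection{Logarithmic excess for linear noise}

Now let $Z_t=\sum_{k\in\mathbb Z}g_k\xi_{t-k}$, where the real sequence $g$ has Fourier transform $\hat g$. The innovations are i.i.d., with zero mean, finite variance and finite FI $J_0$.

\begin{thm}\label{th:log}
(a) If $|\hat g|$ is bounded above and below by positive constants, then $\capa(\varepsilon)=O(\varepsilon^2\ln(1/\varepsilon))$.

(b) Suppose also that $|\xi_t|\le1$. For every positive function $\eta$ with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, there is a filter with $|\hat g|=1$ such that $\mathbf J_n\preceq J_0\,\mathrm{Id}$ for all $n$, and
\begin{equation}
\capa(\varepsilon)\ge\eta(\varepsilon)\,\varepsilon^2\ln(1/\varepsilon)
\end{equation}
for all sufficiently small $\varepsilon$.
\end{thm}

The proof is in Appendix~\ref{app:log}. The noise in (b) is uncorrelated, and Eq.~(\ref{eq:trace}) predicts at most $J_0\varepsilon^2/2$ per symbol for every input. By Theorem~\ref{th:rate} the prediction is correct for each fixed finite-window input. Yet the choice $\eta=\ln^{-1/2}(1/\varepsilon)$ gives $\capa(\varepsilon)/\varepsilon^2\to\infty$. The reason is that the whitening filter compresses long weak chirps into rare strong pulses, and the position of each pulse carries about $\ln(1/\varepsilon)$ nats.

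\section{Results for selected systems}

\subsection{AR(1) noise}

For $Z_t=\varrho Z_{t-1}+\xi_t$ we have $H(z)=1-\varrho z$. The maximum in Eq.~(\ref{eq:ising}) is attained by a constant or alternating sequence, so
\begin{equation}
\capa(\varepsilon)\sim\tfrac12(1+|\varrho|)^2J_0\varepsilon^2 .
\end{equation}
Gaussian noise of unit variance has $J_0=1/(1-\varrho^2)$, which recovers the expression in \cite{kostal}.

\subsection{MA(1) noise}

Let $Z_t=\xi_t-\gamma\xi_{t-1}$ with $|\gamma|\le1$. For innovations of finite variance, the serial correlation is $-\gamma/(1+\gamma^2)$. Here one formula covers the whole range of $\gamma$. Let $\kappa(\lambda)$ be the capacity per unit time of the scalar leaky integrator
\begin{equation}
dY=s\,d\tau+dN,\quad s'=-\lambda s+u,\quad |u|\le1,
\end{equation}
with $s(0)=0$.

\begin{cor}\label{cor:ma}
Fix an innovation law as in Theorem~\ref{th:arma}. As $\varepsilon\to0$, uniformly in $\gamma\in[-1,1]$,
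\begin{equation}
\capa(\varepsilon)\sim(J_0\varepsilon^2)^{1/3}\,
\kappa\!\left(\frac{1-|\gamma|}{(J_0\varepsilon^2)^{1/3}}\right).
\end{equation}
The function $\kappa(\lambda)$ is positive and continuous, $\kappa(\lambda)\sim1/(2\lambda^2)$ as $\lambda\to\infty$, and $0.24<\kappa(0)<0.54$.
\end{cor}

The proof is at the end of Appendix~\ref{app:arma}. The quadratic law $J_0\varepsilon^2/[2(1-|\gamma|)^2]$ thus holds when $(1-|\gamma|)^3\gg J_0\varepsilon^2$. Closer to the boundary the capacity saturates at order $\varepsilon^{2/3}$. The channel does not become noiseless, but its advantage over a memoryless channel grows like $\varepsilon^{-4/3}$.

The case $\gamma=1$ describes the interspike interval fluctuations of a perfect integrator with a random threshold \cite{cll}. The corollary applies to additive perturbations of these intervals when the threshold law satisfies our assumptions. A uniform threshold has infinite FI and is not covered.

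\subsection{MA(2) noise with a spectral zero}

For $B(z)=1-2z\cos\omega+z^2$ with $0<\omega<\pi$, and $A=1$, we have $d=1$ and $\nu=2$. The capacity is again of order $\varepsilon^{2/3}$. By Eq.~(\ref{eq:body}), $\mathcal K$ is a disc of radius $\sqrt2/(\pi\sin\omega)$ if $\omega/\pi$ is irrational, and a regular polygon otherwise.

\section{Conclusions}

For ARMA noise that is invertible or on the boundary of invertibility, we have determined the leading term of the weak-signal capacity, assuming only finite FI and a fractional moment of the innovations. The zeros of the spectrum fix the exponent, and the innovation law enters only through $J_0$. For $d\ge1$ the constant is approximated by Eq.~(\ref{eq:kappa}), but we have no closed form for it.

Bounded FI matrices alone do not imply a quadratic law. Among linear noises with spectrum bounded above and below, the sharp bound is $\varepsilon^2\ln(1/\varepsilon)$. We do not know whether this bound holds for every stationary noise with bounded FI matrices.

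\appendix

\section{Information rate of a fixed input}\label{app:rate}

For a finite interval $\Lambda\ni t$, let $\psi_\Lambda$ be the square root of the density of $Z_\Lambda$, and let $\rho_t^\Lambda=-2(\partial_t\psi_\Lambda/\psi_\Lambda)(Z_\Lambda)$. Differentiating a marginal density gives $\rho_t^\Lambda=\E[\rho_t^{\Lambda'}|Z_\Lambda]$ for $\Lambda\subset\Lambda'$. So $n-2M$ diagonal entries of $\mathbf J_n$ are at least $\E(\rho_0^{[-M,M]})^2$. Letting $n\to\infty$ shows that $\E(\rho_t^\Lambda)^2\le\bar J:=\sup_n n^{-1}\tr\mathbf J_n$. By martingale convergence, $\rho_t^\Lambda$ has a limit $\rho_t$ in $L^2$ as $\Lambda\uparrow\mathbb Z$.

\begin{lem}\label{lem:finite}
Let $(W,x)$ be independent of $Z$ and take finitely many values, with $x\in\mathbb R^{\Lambda_0}$ extended by zero to $\Lambda\supset\Lambda_0$. Put $\mu=\E[x|W]-\E x$. Suppose that bounded Lipschitz functions $r_t$ satisfy $\|\rho_t^\Lambda-r_t(Z_\Lambda)\|_2\le\delta$ for $t\in\Lambda_0$. Then
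\begin{equation*}
\left|\frac{\sqrt{2I(W;Z_\Lambda+\varepsilon x)}}{\varepsilon}
-\|\mu\cdot\rho^\Lambda\|_2\right|\le K\delta+o(1).
\end{equation*}
Here $K$ depends only on the law of $(W,x)$. The $o(1)$ term depends only on that law, $\bar J$, and the bounds and Lipschitz constants of the $r_t$.
\end{lem}

\begin{proof}
Write $\psi=\psi_\Lambda$. In $L^2(\mathbb R^\Lambda)$, $\partial_t\psi$ is within $\delta/2$ of $-r_t\psi/2$. A translation of size $O(\varepsilon)$ in the coordinates $\Lambda_0$ changes $r_t\psi$ by $O(\varepsilon)$. Integrating along a segment gives
\begin{equation*}
\|\psi(\cdot-\varepsilon x)-(1+\tfrac\varepsilon2x\cdot r)\psi\|_2\le K\varepsilon\delta+O(\varepsilon^2).
\end{equation*}
Hence $g_W=\E[\psi(\cdot-\varepsilon x)^2|W]^{1/2}$ is within $K\varepsilon\delta+O(\varepsilon^2)$ of $\tilde g_W=(1+\frac\varepsilon2\E[x|W]\cdot r)\psi$. Since $r$ is bounded, Taylor expansion gives
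\begin{equation*}
\int\Ent(\tilde g_W^2)=\tfrac12\varepsilon^2\E(\mu\cdot r)^2+O(\varepsilon^3).
\end{equation*}

By Eq.~(\ref{eq:ent}) and the triangle inequality, it remains to show that $g\mapsto\Ent(g_W^2)^{1/2}$ is Lipschitz on the nonnegative orthant. Let $\bar g=(\E g_W^2)^{1/2}$. The derivative of $\Ent(g_W^2)$ in $g_w$ is $4\Pr(W=w)\,g_w\ln(g_w/\bar g)$. Its modulus is at most $K|g_w-\bar g|$, because $g_w/\bar g$ is bounded. Also $\Ent(g_W^2)\ge\E(g_W-\bar g)^2$, because $y^2\ln y^2-y^2+1\ge(y-1)^2$ for $y\ge0$. Thus $|\nabla\Ent|\le K\sqrt{\Ent}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $D^{(i)}_t=\E[X_t|W_{\le i}]-\E[X_t|W_{<i}]$, which vanishes unless $i\le t\le i+m$. The covariance of $X$ is $\sum_i\E D^{(i)}D^{(i)\T}$. Therefore $n^{-1}\tr(\mathbf J_n\mathbf C_n)\to Q=\E(D^{(0)}\cdot\rho)^2$.

By the chain rule,
\begin{equation*}
I(\bm\Theta;\mathbf R)=\sum_{i=1-m}^nI(W_i;\mathbf R|W_{1-m},\dots,W_{i-1}).
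\end{equation*}
Each term is bounded, so for any fixed $M>2m$ we need only consider $M<i\le n-M$.

For an upper bound, condition also on the variables $W_j$ with $j>i+m$. By independence this cannot decrease the term. All inputs outside $\Lambda_0=[i,i+2m]$ are now known and can be subtracted. There are finitely many conditional laws, and Lemma~\ref{lem:finite} applies to each with $\Lambda=[1,n]$ and $\mu=D^{(i)}$. Choose bounded Lipschitz functions $r_t$ of finitely many coordinates, within $\delta/2$ of $\rho_t$. For large $M$ they satisfy the hypothesis of the lemma, uniformly in $i$ and $n$. As $\delta$ is arbitrary, the upper rate is at most $Q\varepsilon^2/2+o(\varepsilon^2)$.

For a lower bound, discard the outputs outside $\Lambda=[i-M,i+M]$. Lemma~\ref{lem:finite}, with $\Lambda_0=\Lambda$ and $\delta\to0$, gives $\frac12\varepsilon^2\E(D^{(i)}\cdot\rho^\Lambda)^2+o(\varepsilon^2)$. The coefficient tends to $Q/2$ as $M\to\infty$.
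\end{proof}

\section{A single channel use}\label{app:scalar}

Part (a) below is a uniform conditional version of the classical expansion \cite{ik,pm}. We prove it because we assume nothing beyond finite FI.

\begin{lem}\label{lem:scalar}
Let $\xi$ have finite FI $J_0$ and be independent of $(U,\mathcal G)$, where $\mathcal G$ is any side information.

(a) As $\alpha\to0$, uniformly over $(U,\mathcal G)$ with $\E U^4\le\alpha^4$,
\begin{equation*}
I(U;U+\xi|\mathcal G)=\tfrac12J_0\,\E\,\var(U|\mathcal G)+o(\alpha^2).
\end{equation*}

(b) For $0<P\le1/3$, with $K$ depending only on the law of $\xi$,
\begin{equation*}
I(U;U+\xi)\le K\big[P+\E U^2\ln(1/P)\big].
\end{equation*}
\end{lem}

\begin{proof}
Let $\psi$ be the absolutely continuous square root of the density, and put
\begin{equation*}
M(y)=\sup_{u\ne0}|\psi(y-u)-\psi(y)|/|u| .
\end{equation*}
Since $\psi'\in L^2$, the Hardy--Littlewood maximal theorem gives $M\in L^2$. Let $\Delta=\psi(y-U)-\psi(y)$, so that $|\Delta|\le M(y)|U|$. Let $e(y)=\Ent(\psi(y-U)^2)$, so that $I(U;U+\xi)=\int e$.

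Rothaus's inequality states that $\Ent((\Delta+c)^2)\le\Ent(\Delta^2)+2\E\Delta^2$ for every constant $c$ \cite[Lemma 5.1.4]{bgl}. Also $\Ent(F)\le\E[F\ln(F/\mu)-F+\mu]$ for every $\mu>0$. Together these give
\begin{equation}
e(y)\le\E\Delta^2\ln(\Delta^2/\mu)+\E\Delta^2+\mu .
\label{eq:rothaus}
\end{equation}

(a) First let $\mathcal G$ be trivial. Taking $\mu=\alpha^2M^2$ and using $\ln x\le x$, we get $e(y)\le3\alpha^2M(y)^2$.

Consider any sequence of admissible pairs $(\alpha,U)$ with $\alpha\to0$. Fix a point $y$ where $\psi$ is differentiable and $M$ is finite. The fourth-moment bound implies $(\Delta+\psi'(y)U)/\alpha\to0$ in $L^3$.

If $\psi(y)=0$, then $\psi'(y)=0$ and $e(y)/\alpha^2=\Ent(\Delta^2/\alpha^2)\to0$. If $\psi(y)=c>0$, let $\Phi(x)=x\ln(x/c^2)-x+c^2$. Then $\Phi((c+\Delta)^2)=2\Delta^2+O(|\Delta|^3)$ for all $\Delta\ge-c$, and so
\begin{align*}
e(y)&=\E\Phi((c+\Delta)^2)-\Phi(\E(c+\Delta)^2)\\
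&=2\var\Delta+O(\alpha^3).
\end{align*}
In both cases $e(y)=2\psi'(y)^2\var U+o(\alpha^2)$. Dominated convergence proves the claim. More precisely, the error is at most $\alpha^2\delta(\alpha)$, where $\delta$ is bounded on $(0,\infty)$ and tends to zero with $\alpha$.

For general $\mathcal G$, apply this conditionally with $\alpha_{\mathcal G}^4=\E[U^4|\mathcal G]$. Splitting at $\alpha_{\mathcal G}=\sqrt\alpha$, the mean error is at most
\begin{equation*}
\alpha^2\sup_{x\le\sqrt\alpha}\delta(x)+K\,\E\alpha_{\mathcal G}^4/\alpha=o(\alpha^2).
\end{equation*}

(b) If $|U|\le1$, use Eq.~(\ref{eq:rothaus}) with $\mu=PM^2$, so that $\Delta^2/\mu\le1/P$. In general, condition on the integer $\ell$ nearest to $U$ and apply this case to $U-\ell$, noting that $|U-\ell|\le|U|$. The conditioning costs at most the entropy of $\ell$. Comparison with the law proportional to $P^{|\ell|}$ bounds that entropy by $\E|\ell|\ln(1/P)+3P$, and $|\ell|\le4U^2$.
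\end{proof}

\section{Capacity for ARMA noise}\label{app:arma}

We prove Theorem~\ref{th:arma} in four steps. Multiplying signal and noise by $\sqrt{J_0}$, we may assume $J_0=1$, so that $\varepsilon^2L^{2d+1}=1$. Let $q=\max(\deg A,\deg B)$ and $\mathbf S=\mathbf H_n\bm\Theta$.

\subsection{Initial conditions}

In generating functions over the times $t\ge1$, Eq.~(\ref{eq:arma}) reads $A(z)Z(z)=B(z)\xi(z)+P(z)$. The polynomial $P$ has degree less than $q$. Its coefficients are linear combinations of $Z_s,\xi_s$ with $s\le0$. They are independent of $\xi_1,\xi_2,\dots$ and have a finite moment of some positive order. The invertible matrix $\mathbf H_n$ turns the output into
\begin{equation*}
\mathbf Y=\mathbf S+\bm\xi+\mathbf D,
\end{equation*}
where $\mathbf D$ lists the first $n$ coefficients of $P/B$. By the chain rule,
\begin{equation*}
0\le I(\bm\Theta;\mathbf Y|P)-I(\bm\Theta;\mathbf Y)\le I(P;\mathbf D+\bm\xi).
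\end{equation*}

The coefficients of $1/B$ grow at most polynomially. Rounding the coefficients of $P$ to a suitable negative power of $n$ therefore determines each $D_t$ to within $1/n$. The rounded values have entropy $O(\ln n)$. Given them, the remaining information is $O(1/n)$, by subadditivity and Lemma~\ref{lem:scalar}(a). Hence, uniformly over inputs,
\begin{equation}
I(\bm\Theta;\mathbf R)=I(\bm\Theta;\mathbf S+\bm\xi)+O(\ln n).
\label{eq:rest}
\end{equation}
The same holds for standard Gaussian innovations $\bm\xi^{\rm G}$.

\subsection{Gaussian equivalence}

Factor $B=B_\circ B_+$, where $B_\circ(z)=\prod_\zeta(1-\zeta z)$ contains the zeros on the unit circle, with multiplicity. Fix $\sigma\ge1$, put $\ell=\sigma^{2/(2d+1)}L$ and $r=1-1/\ell$, and define a real, strictly causal filter $w$ by
\begin{equation*}
1-w(z)=\frac{B_\circ(z)}{B_\circ(rz)}
=\prod_\zeta\left(1-\frac{(1-r)\zeta z}{1-r\zeta z}\right).
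\end{equation*}
The coefficients of each fraction in the product have $\ell^1$ norm one and $\ell^2$ norm at most $\ell^{-1/2}$. So $\|w\|_2\le K\ell^{-1/2}$.

Next, $(1-w)H=A(z)/[B_+(z)B_\circ(rz)]$. The coefficients of $A/B_+$ are summable. For $d\ge1$, those of $1/B_\circ$ are $O((k+1)^{d-1})$. Hence $\|(1-w)H\|_1\le K\ell^d$. Both bounds also hold for $d=0$, when $w=0$.

Introduce the auxiliary output $V_t=S_t+\sigma N_t$, with independent standard Gaussian $N_t$, and the predictor $\hat S=w*V$. All sequences are zero for $t\le0$. The prediction error is
\begin{equation*}
U=S-\hat S=(1-w)*S-\sigma\,w*N .
\end{equation*}
Since $\varepsilon\ell^d=\sigma\ell^{-1/2}$, every admissible input satisfies
\begin{equation}
(\E U_t^4)^{1/4}\le\alpha:=K\sigma\ell^{-1/2},
\label{eq:pred}
\end{equation}
with $K$ independent of $\sigma$. The variable $V_t-\hat S_t$ has variance at most $\sigma^2+\alpha^2$, and $\hat S_t$ depends only on earlier outputs. The Gaussian entropy bound gives
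\begin{equation}
I(\bm\Theta;\mathbf V)\le\frac n2\ln\left(1+\frac{\alpha^2}{\sigma^2}\right)\le\frac{Kn}\ell .
\label{eq:cost}
\end{equation}

Now replace $\xi_t$ by $\xi^{\rm G}_t$ in $I(\bm\Theta;\mathbf S+\bm\xi|\mathbf V)$, successively for $t=1,\dots,n$. Let $\mathcal G$ consist of $\mathbf V$ and the other $n-1$ current outputs. By the chain rule, step $t$ changes the information by
\begin{equation*}
I(U_t;U_t+\xi^{\rm G}_t|\mathcal G)-I(U_t;U_t+\xi_t|\mathcal G),
\end{equation*}
because $\hat S_t$ is known from $\mathcal G$. Both noises have unit FI. By Lemma~\ref{lem:scalar}(a) and Eq.~(\ref{eq:pred}), the change is $o(\alpha^2)$, uniformly in $t$, $n$ and the input. With Eqs.~(\ref{eq:side}) and~(\ref{eq:cost}) we obtain, for fixed $\sigma$,
\begin{multline*}
\frac Ln\big|I(\bm\Theta;\mathbf S+\bm\xi)-I(\bm\Theta;\mathbf S+\bm\xi^{\rm G})\big|\\
\le K\sigma^{-2/(2d+1)}+o(1).
\end{multline*}
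Since $\sigma$ is arbitrary, this and Eq.~(\ref{eq:rest}) prove part (a).

\subsection{Reduction to blocks of length of order $L$}

Let $G_n=\sup I(\bm\Theta;\mathbf S+\bm\xi^{\rm G})$. Use independent inputs on consecutive blocks, and subtract the response to the first block when conditioning on it. This gives $G_{n+m}\ge G_n+G_m$. Thus $G=\lim G_n/n=\sup G_n/n$. By part (a), $\capa=G+o(1/L)$.

Suppose $d=0$, and let $e_n=\max\|\mathbf H_n\mathbf x\|^2$ over $[-1,1]^n$. By convexity the maximum is attained at a sign vector, and $n\le e_n\le Kn$. We have $G_n\le\varepsilon^2e_n/2$. For fixed $m$, the two equiprobable inputs $\pm\varepsilon\mathbf x$ give $G_m\ge(1+o(1))\varepsilon^2e_m/2$. Therefore
\begin{equation*}
\sup_m\frac{e_m}{2m}\le\liminf_{\varepsilon\to0}\frac G{\varepsilon^2}
\le\limsup_{\varepsilon\to0}\frac G{\varepsilon^2}\le\liminf_n\frac{e_n}{2n}.
\end{equation*}
This proves part (b) for $d=0$.

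From now on $d\ge1$. Split a block of length $2n$ into halves. On the second half, the response to the first-half input has generating function $P/B$ with $\deg P<q$. It therefore lies in a fixed subspace of dimension at most $q$. Decompose the output into three conditionally independent parts: the first half, the projection of the second half onto this subspace, and the orthogonal remainder.

The first part carries at most $G_n$. So does the third, which is a projection of the output of a channel started from rest. The second has signal energy at most $K\varepsilon^2n^{2d+1}$. Hence
\begin{equation*}
G_{2n}\le2G_n+\frac q2\ln\big[1+K(n/L)^{2d+1}\big].
\end{equation*}
Summing over the lengths $n,2n,4n,\dots$ gives
\begin{equation}
0\le G-\frac{G_n}n\le K\frac{\ln(2+n/L)}n .
\label{eq:double}
\end{equation}

We show below that
\begin{equation}
G_{\lfloor TL\rfloor}\to\Gamma(T)\qquad\text{for each }T>0.
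\label{eq:conv}
\end{equation}
By Eq.~(\ref{eq:double}), all limit points of $LG$ then lie between $\Gamma(T)/T$ and $[\Gamma(T)+K\ln(2+T)]/T$. Letting $T\to\infty$ proves Eqs.~(\ref{eq:main}) and~(\ref{eq:kappa}). Finally $\kappa>0$, since $\mathcal K$ contains a nontrivial segment and so $\Gamma(T)>0$.

\subsection{The continuous-time limit}

For a bounded set $\mathcal S$ in a Hilbert space, let $\Gamma[\mathcal S]$ be the supremum of the information carried by a signal in $\mathcal S$ through unit white Gaussian noise.

\begin{lem}\label{lem:cont}
Suppose that every point of $\mathcal S$ is within $\delta\in(0,1)$ of a point of $\mathcal S'$, and that one of the two sets is finite. Then $\Gamma[\mathcal S]\le\Gamma[\mathcal S']/(1-\delta)+\delta/2$.
\end{lem}

\begin{proof}
Write the signal as $S'+D$, with $S'\in\mathcal S'$ and $\|D\|\le\delta$. Split the noise into independent parts of intensities $1-\delta$ and $\delta$, and reveal the two noisy summands separately. The second carries at most $\delta/2$. The first carries at most $\Gamma[\mathcal S']/(1-\delta)$, because information is concave in the signal-to-noise ratio \cite{gsv}.
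\end{proof}

In particular, the capacity of a finite set is continuous in its Gram matrix: represent the points by the columns of the square root of that matrix.

Put $n=\lfloor TL\rfloor$ and $\bm\Theta=\varepsilon\mathbf x$, and define
\begin{equation*}
F_{\mathbf x}(\tau)=\frac1L\sum_{s\le\tau L}x_sv_s,\qquad0\le\tau\le T .
\end{equation*}
The sequence $|\langle y,v_s\rangle|$ is almost periodic. Its means over $M$ consecutive indices therefore converge uniformly in the starting index and, by equicontinuity, uniformly in $|y|\le1$. So the set of possible averages of $x_sv_s$ over any $M$ consecutive indices is within Hausdorff distance $\delta_M\to0$ of $\mathcal K$.

Every average of a $\mathcal K$-valued function lies in $\mathcal K$. Matching averages block by block, in either direction, shows that the sets $\{F_{\mathbf x}\}$ and $\{\mathsf Iu:u(\tau)\in\mathcal K\}$ are within Hausdorff distance $T\delta_M+O(M/L)$ in the uniform norm. Thus this distance tends to zero.

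Partial fractions give
\begin{equation*}
h_k=\frac{k^{d-1}}{(d-1)!}\sum_{j=1}^\nu c_j\zeta_j^k+h'_k,\quad
\sum_{k\le n}|h'_k|=O(n^{d-1}).
\end{equation*}
For $s:[0,T]\to\mathcal V$ define the real sequence
\begin{equation*}
(\mathsf M_Ls)_t=L^{-1/2}\sum_j\zeta_j^t\,s_j(t/L),\qquad1\le t\le n .
\end{equation*}
Since $\varepsilon L^d=L^{-1/2}$, the expansion of $h_k$ yields
\begin{equation*}
\|\varepsilon\mathbf H_n\mathbf x-\mathsf M_L\mathsf I^{d-1}F_{\mathbf x}\|=O(1/L),
\end{equation*}
uniformly in $\mathbf x$. We also have $\|\mathsf M_Ls\|^2\le\nu T\sup|s|^2$. For continuous $s$ and $\tilde s$,
\begin{equation}
\langle\mathsf M_Ls,\mathsf M_L\tilde s\rangle\to\int_0^T\langle s,\tilde s\rangle\,d\tau .
\label{eq:gram}
\end{equation}
Indeed, the diagonal terms are Riemann sums, and the other terms vanish in the limit because the $\zeta_j$ are distinct.

Let $\mathcal S=\{\mathsf I^du:u(\tau)\in\mathcal K\}$, so that $\Gamma[\mathcal S]=\Gamma(T)$. By the Arzel\`a--Ascoli theorem, $\mathcal S$ has a finite subset $\mathcal F$ that is $\delta$-dense in the uniform norm. The set $\{\varepsilon\mathbf H_n\mathbf x\}$ is then within Hausdorff distance $\sqrt{\nu T}\delta+o(1)$ of $\mathsf M_L\mathcal F$. By Eq.~(\ref{eq:gram}), $\Gamma[\mathsf M_L\mathcal F]\to\Gamma[\mathcal F]$. Apply Lemma~\ref{lem:cont} in both directions to this pair of sets and to the pair $\mathcal S,\mathcal F$, and let $\delta\to0$. This proves Eq.~(\ref{eq:conv}) and completes the proof of Theorem~\ref{th:arma}.

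\subsection{Uniformity for MA(1) noise}

To prove Corollary~\ref{cor:ma}, let $J_0=1$, $L=\varepsilon^{-2/3}$ and $\lambda=(1-|\gamma|)L$. It suffices to treat sequences with $\varepsilon\to0$ and $\lambda\to\lambda_0\in[0,\infty]$. Equation~(\ref{eq:rest}) is used only at fixed parameters, so it needs no uniformity.

Suppose $\lambda_0<\infty$. With $\ell=\sigma^{2/3}L$ and $r=1-1/\ell$, take $1-w=(1-\gamma z)/(1-r\gamma z)$. Then $\|w\|_2^2\le1/\ell$ and $\|(1-w)H\|_1\le\ell$. So Gaussian equivalence holds with error $o(1/L)$, uniformly in $\gamma$. Equation~(\ref{eq:double}) is also uniform, since $q\le1$ and $|h_k|\le1$.

In the Gaussian channel we may assume $\gamma\ge0$, by alternating signs. Then $h_k=e^{-\lambda_0k/L}+o(1)$ uniformly for $k\le TL$. The map $F\mapsto\int_0^\tau e^{-\lambda_0(\tau-\tau')}dF(\tau')$ is continuous in the uniform norm, by integration by parts. The previous subsection, with $\mathcal K=[-1,1]$, therefore gives $G_{\lfloor TL\rfloor}\to\Gamma_{\lambda_0}(T)$, the capacity of the leaky integrator on $[0,T]$. Hence $L\capa\to\kappa(\lambda_0)>0$, and Eq.~(\ref{eq:kappa}) holds uniformly in $\lambda_0$. By Lemma~\ref{lem:cont}, $\Gamma_\lambda(T)$ is continuous in $\lambda$. So is its uniform limit $\kappa(\lambda)=\lim_T\Gamma_\lambda(T)/T$.

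Suppose $\lambda_0=\infty$. Then $|S_t|\le\alpha=\varepsilon/(1-|\gamma|)$, and $\alpha^2=1/(L\lambda^2)\to0$. The replacement argument works without an auxiliary output and gives $\capa=G+o(\alpha^2)$. Clearly $G\le\alpha^2/2$. For $\gamma\ge0$, the two constant inputs $\pm\varepsilon$ on a block of length $\lceil L\rceil$ have energy $(1+o(1))L\alpha^2\to0$. So $G\ge(1+o(1))\alpha^2/2$, and $L\capa\sim1/(2\lambda^2)$. The same two bounds for the leaky integrator, with $T=1$, give $\kappa(\lambda)\sim1/(2\lambda^2)$.

For the numerical bounds take $\lambda=0$. The cutoff-rate bound for the two inputs $u=\pm1$ gives $\Gamma_0(T)\ge\ln2-\ln(1+e^{-T^3/6})$. At $T=2.2$ this yields $\kappa(0)>0.24$. Water-filling with power $\varepsilon^2$ over the noise spectrum $4\sin^2(\omega/2)$ \cite{cover} yields $\kappa(0)\le[3/(2\pi^2)]^{1/3}<0.54$.

\section{General linear noise}\label{app:log}

Let $h\in\ell^2(\mathbb Z)$ have Fourier transform $1/\hat g$. Filters act on zero-mean processes in the mean-square sense.

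\begin{proof}[Proof of Theorem~\ref{th:log}(a)]
Take any admissible input law on a block of length $m$ and subtract its mean. This leaves the information unchanged, and the variances are at most $\varepsilon^2$. Concatenate independent copies $\bm\Theta^{(j)}$, $j\in\mathbb Z$. Put $S=h*\Theta$ and $Y=S+\xi$. By Parseval's identity, the mean of $\E S_t^2$ over a period is at most $P=\|\hat h\|_\infty^2\varepsilon^2$.

Since $R=g*Y$, the information carried by the original block is at most
\begin{equation*}
I(\bm\Theta^{(0)};Y)=\lim_{M\to\infty}I(\bm\Theta^{(0)};Y_{[-M,M]}).
\end{equation*}
For $P\le1/3$, Eq.~(\ref{eq:super}), subadditivity and Lemma~\ref{lem:scalar}(b) give
\begin{align*}
k\,I(\bm\Theta^{(0)};Y_{[-M,M]})&\le\sum_{t=-M}^{km+M}I(S_t;S_t+\xi_t)\\
&\le[km+O(M+m)]\,KP\ln(1/P).
\end{align*}
Let $k\to\infty$ and then $M\to\infty$. The block carries at most $mKP\ln(1/P)$, which proves the claim.
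\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}(b)]
Choose $1/4\ge\varepsilon_1>\varepsilon_2>\cdots\to0$ such that $\eta(\varepsilon)\le4^{-k}/1250$ for $\varepsilon\le\varepsilon_k$. For $k\ge1$ define
\begin{equation*}
\hat g(\omega)=e^{iT_k\omega|\omega|}\ \text{ on }\ \Omega_k=\{2^{-k}\pi<|\omega|\le2^{1-k}\pi\}.
\end{equation*}
The filter $g$ is real and $|\hat g|=1$. Let $\phi^{(k)}$ have Fourier transform $2^k\mathbf 1_{\Omega_k}$, and put $\chi^{(k)}=g*\phi^{(k)}$. By van der Corput's lemma, $\sup_t|\chi^{(k)}_t|\le K2^kT_k^{-1/2}$. Choose $T_k$ so large that
\begin{equation}
\sup_t|\chi^{(k)}_t|^2\le4^{-k}\varepsilon_{k+1}^2/625 .
\label{eq:chirp}
\end{equation}

\emph{The FI bound.} A shift of $Z$ by a finitely supported $\mathbf x$ is produced by shifting $\xi$ by $h*\mathbf x$, which has the same norm. The squared Hellinger distance is subadditive over independent coordinates and cannot increase under processing. So the squared Hellinger distance between the laws of $\mathbf Z$ and $\mathbf Z+\mathbf x$ is at most $J_0\|\mathbf x\|^2/4$. It follows that $\mathbf Z$ has a density with finite FI, and that $\mathbf J_n\preceq J_0\,\mathrm{Id}$.

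\emph{The input.} Fix $\varepsilon\in[\varepsilon_{k+1},\varepsilon_k]$. Drop the index $k$, and put $\beta=2^{-k}$ and $p=\beta^2\varepsilon^2/625$. Then $\phi_0=1$ and $\|\phi\|^2=\|\chi\|^2=1/\beta$. Equation~(\ref{eq:chirp}) gives $\chi_t^2\le p$.

Let $W_t$ be i.i.d., equal to $\pm1$ with probability $p/2$ each and to zero otherwise. The process $X=5\chi*W$ has variance $v=25p/\beta=\beta\varepsilon^2/25$, and
\begin{equation*}
\E X_t^4\le3v^2+625\,p\sum_s\chi_s^4\le4v^2 .
\end{equation*}
Let $\Theta_t$ be $X_t$ clipped to $[-\varepsilon,\varepsilon]$, and let $e=X-\Theta$. Since $|e_t|\le X_t^2/(4\varepsilon)$,
\begin{equation*}
\E e_t^2\le v^2/(4\varepsilon^2)=p/4 .
\end{equation*}

\emph{Detection.} The processes $\Theta$ and $e$ are zero-mean stationary functions of an i.i.d.\ sequence, so their spectra are absolutely continuous. The filter $h$ therefore acts on them and preserves their variances. The whitened output is
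\begin{equation*}
Y=h*R=h*\Theta+\xi=5\phi*W-h*e+\xi .
\end{equation*}
Let $\mathcal A=\{|Y_0|\ge2\}$. As $|\xi_0|\le1$, Chebyshev's inequality gives $\Pr(\mathcal A)\le\E(h*\Theta)_0^2\le\varepsilon^2$.

Given $W_0\ne0$, the event $\mathcal A$ occurs unless $5\sum_{s\ne0}\phi_{-s}W_s$ or $(h*e)_0$ exceeds one in modulus. The first variable is independent of $W_0$ and has variance at most $v\le1/4$. The second exceeds one in modulus with conditional probability at most $(p/4)/p$. Thus $\Pr(\mathcal A|W_0\ne0)\ge1/2$. The data processing inequality now gives
\begin{equation*}
I(W_0;R)\ge p\left(\frac12\ln\frac1{\varepsilon^2}-\ln2\right)\ge\frac p2\ln\frac1\varepsilon .
\end{equation*}

Finally, by Eq.~(\ref{eq:super}) and stationarity, $nI(W_0;R_{[-M,M]})$ is at most the capacity of a block of length $n+2M$. Letting $n\to\infty$ and then $M\to\infty$, we obtain
\begin{equation*}
\capa(\varepsilon)\ge\frac{4^{-k}}{1250}\,\varepsilon^2\ln\frac1\varepsilon
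\ge\eta(\varepsilon)\,\varepsilon^2\ln\frac1\varepsilon .\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}
\bibitem{ik} I.~A. Ibragimov and R.~Z. Khas'minskii, Weak signal transmission in a memoryless channel, Probl. Inf. Transm. \textbf{8} (1972).
\bibitem{pm} V.~V. Prelov and E.~C. van der Meulen, IEEE Trans. Inf. Theory \textbf{39}, 1728 (1993).
\bibitem{kl} L. Kostal and P. Lansky, Information transfer with small-amplitude signals, arXiv:1008.2066 (2010).
\bibitem{kostal} L. Kostal, Information capacity in the weak-signal approximation, arXiv:1008.2069 (2010).
\bibitem{sps} J.~B. Soriaga, H.~D. Pfister, and P.~H. Siegel, IEEE Trans. Commun. \textbf{51}, 1962 (2003).
\bibitem{pfister} H.~D. Pfister, The capacity of finite-state channels in the high-noise regime, arXiv:1001.1214 (2010).
\bibitem{ppm} M.~S. Pinsker, V.~V. Prelov, and E.~C. van der Meulen, Information rates in certain stationary non-Gaussian channels in weak-signal transmission, Probl. Inf. Transm. \textbf{34} (1998).
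\bibitem{gorecki} W. G\'orecki, X. Lu, C. Macchiavello, and L. Maccone, Mutual information bounded by Fisher information, arXiv:2403.10248 (2024).
\bibitem{yb} Y. Yang and A. Barron, Ann. Statist. \textbf{27}, 1564 (1999).
\bibitem{gn} I. Grama and M. Nussbaum, Math. Methods Statist. \textbf{11}, 1 (2002).
\bibitem{km} S.~B. Korada and A. Montanari, IEEE Trans. Inf. Theory \textbf{57}, 2440 (2011).
\bibitem{verdu} S. Verd\'u, IEEE Trans. Inf. Theory \textbf{48}, 1319 (2002).
\bibitem{klauder} J.~R. Klauder, A.~C. Price, S. Darlington, and W.~J. Albersheim, Bell Syst. Tech. J. \textbf{39}, 745 (1960).
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).
\bibitem{cll} M.~J. Chacron, B. Lindner, and A. Longtin, Phys. Rev. Lett. \textbf{92}, 080601 (2004).
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).
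\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\end{thebibliography}

\end{document}
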